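# Sharp limits of improvement in estimating the Tsallis entropy of many exponential populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint Tsallis entropy of $k$ exponential populations with a common scale $\sigma$ and unknown locations is an affine function of $\sigma^{k(1-q)}$. We study how far the best affine equivariant estimate of this power can be improved under scaled quadratic loss, with $n\ge2$ observations per population. Let $R_0$ be its risk. For $0<q<1$ and every $k$, an estimate whose risk nowhere exceeds $R_0$ has risk at least $R_0^2$ everywhere. For fixed $n$ and fixed $q\ne1$ in $(0,(n+1)/2)$, we find the largest improvement at a parameter point, with its exact constant, as $k\to\infty$. It is exponentially small. The Stein-type estimate attains it when $q<1$ and obtains less than half of it when $q>1$, where the constant changes form at $q=1+n/3$. For $q<1$ we also study the best improvement that is uniform over locations of a given spread. Its normalized limit is an explicit step function of the spread, which we determine away from the jumps.

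***Keywords—*** Tsallis entropy, best affine equivariant estimate, Stein-type estimate, constrained risk bound, many nuisance parameters

## 1. Introduction

Tsallis [14] extended the Shannon entropy of a density $f$ to the family
$$S_q(f)=\frac1{q-1}\Big(1-\int f^q\Big),\qquad q\neq1 .$$
These entropies are not additive. For $k$ independent exponential populations with common scale $\sigma$, the joint entropy is $(1-q^{-k}\Theta)/(q-1)$, where $\Theta=\sigma^{k(1-q)}$. The power of $\sigma$ to be estimated therefore grows with the number of populations.

Stein [13] showed that the best affine equivariant estimate (BAEE) of a normal variance is inadmissible, and Arnold [1] did the same for an exponential scale. Brewster and Zidek [3] and Kubokawa [8] gave general methods of improvement. Applications to entropy include Patra, Bajpai and Misra [10] for several exponential populations and, recently, Kourouklis [7] for scale mixtures. Kumar, Dixit and Vijay [9] considered $\Theta$ under the loss $(\delta/\Theta-1)^2$. They derived the BAEE for $q<(n+1)/2$, proposed Stein-type and Brewster–Zidek-type estimates, and simulated the percentage risk improvement (PRI) for one population.

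Less is known about how large an improvement can be. Rukhin [11] examined this question for a normal variance, and in [12] related the asymptotic risk of variance estimates to the estimation of a positive normal mean. There the estimated power is fixed. The problem of doing well at one point under a global risk constraint was studied for a normal mean by Bickel [2]. We know of no earlier bound that covers all the estimates dominating the BAEE in the model of [9].

In this paper we obtain such bounds, with no equivariance assumption. Let $R_0=1-\gamma_0$ be the risk of the BAEE, and let $1-\gamma_1$ be the corresponding risk when the locations are known. Let $\Delta_k^*$ be the supremum of the risk reduction over all parameter points and all estimates whose risk nowhere exceeds $R_0$. Limits are taken as $k\to\infty$, with the sample size $n\ge2$ and the index $q$ fixed.

1. For $0<q<1$, every such estimate has risk at least $R_0^2$, for every $k$. Moreover $\Delta_k^*\sim\gamma_0$, and the Stein-type estimate of [9] attains this at the origin.
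2. For $0<q<1$, a new estimate attains the same improvement uniformly over locations whose range is up to a specified multiple of $\sigma\log k$. As the multiple grows, the best uniform improvement drops in steps, to the fractions $2\sqrt3-3,\ 0.283,\ 0.194,\dots$ of $\gamma_0$.
3. For $1<q<(n+1)/2$, we have $\Delta_k^*\sim4L\gamma_1$ with an explicit $L=L(n,q)>1$. This is exponentially larger than $\gamma_0$. The Stein-type estimate gains asymptotically $\gamma_1$ at the origin and at most $2\gamma_1$ anywhere.

Section 2 gives the risk identities. Sections 3, 4 and 5 prove the three results in turn. Section 6 evaluates the constants, and Section 7 concludes.

## 2. The BAEE and the Risk of a General Estimate

Throughout, $n\ge2$, $0<q<(n+1)/2$ and $q\ne1$. Put
$$b=1-q,\qquad a=kb,\qquad m=k(n-1),\qquad N=kn .$$
We write $G_c$ for a gamma variable with shape $c$ and unit scale, and $f_c$ for its density. Auxiliary random variables are independent unless stated otherwise.

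Let $\mu_i$ be the location and $X_i^{(1)}$ the minimum of the $i$-th sample. Set $\xi_i=n\mu_i$, $Y_i=nX_i^{(1)}$ and $T=\sum_{i,j}(X_i^j-X_i^{(1)})$. Then $(T,Y)$ is sufficient, and in distribution
$$T=\sigma G_m,\qquad Y_i=\xi_i+\sigma\mathcal E_i,$$
with independent standard exponential variables $\mathcal E_i$. The risk is $R(\xi,\sigma;\delta)=E(\delta/\Theta-1)^2$, where $\Theta=\sigma^a$. By the Rao–Blackwell theorem it suffices to consider functions of $(T,Y)$.

Let $S=T+\sum_iY_i$. The BAEE and its counterpart for $\xi=0$ are
$$\delta_0=c_0T^a,\quad c_0=\frac{\Gamma(m+a)}{\Gamma(m+2a)},\qquad\qquad\delta_1=c_1S^a,\quad c_1=\frac{\Gamma(N+a)}{\Gamma(N+2a)} .$$
We use $\delta_1$ only on the event $\{Y>0\}$ that all $Y_i$ are positive. Define
$$\gamma_0=\frac{\Gamma(m+a)^2}{\Gamma(m)\Gamma(m+2a)},\qquad\gamma_1=\frac{\Gamma(N+a)^2}{\Gamma(N)\Gamma(N+2a)} .$$
The risk of $\delta_0$ is $R_0=1-\gamma_0$. Write $\Delta(\xi,\sigma;\delta)=R_0-R(\xi,\sigma;\delta)$, so that the PRI is $100\Delta/R_0$. Let $\mathcal D$ be the class of estimates with $\Delta\ge0$ everywhere, and let
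$$\Delta_k^*=\sup_{\delta\in\mathcal D}\ \sup_{\xi,\sigma}\Delta(\xi,\sigma;\delta).$$

Put $\lambda(x)=(x+b)^{2(x+b)}/\{x^x(x+2b)^{x+2b}\}$. Stirling's formula gives
$$\frac{\Gamma(kx+a)^2}{\Gamma(kx)\Gamma(kx+2a)}\sim\frac{\sqrt{x(x+2b)}}{x+b}\,\lambda(x)^k,\qquad x=n-1,\ n. \tag{2.1}$$
Here $\lambda<1$ by the convexity of $x\log x$, and $(\log\lambda)'=\log\frac{(x+b)^2}{x(x+2b)}>0$. Thus $\gamma_1$ and $\gamma_0/\gamma_1$ tend to zero exponentially. Stirling's formula also gives, for $t>0$,
$$\frac1k\log\{c_0(kt)^a\}\to\int_{n-1+b}^{n-1+2b}\log\frac tx\,dx,\qquad\frac1k\log\{c_1(kt)^a\}\to\int_{n+b}^{n+2b}\log\frac tx\,dx. \tag{2.2}$$

**Lemma 2.1.** *If $\delta=u(T,Y)\delta_0$ has finite risk, then*
$$1+\Delta(\xi,\sigma;\delta)/\gamma_0=2Eu(\sigma G_{m+a},Y)-Eu^2(\sigma G_{m+2a},Y). \tag{2.3}$$
*If $\delta=u(S)\delta_1$ has finite risk at $\xi=0$, then*
$$\{1-R(0,\sigma;\delta)\}/\gamma_1=J_\sigma(u):=2Eu(\sigma G_{N+a})-Eu^2(\sigma G_{N+2a}). \tag{2.4}$$
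*In each formula the two expectations are the first and second moments of $\delta/\Theta$, divided by $\gamma_0$ in (2.3) and by $\gamma_1$ in (2.4).*

*Proof.* We have $1-R=2E(\delta/\Theta)-E(\delta/\Theta)^2$. Also $c_0t^af_m(t)=\gamma_0f_{m+a}(t)$ and $c_0^2t^{2a}f_m(t)=\gamma_0f_{m+2a}(t)$. This gives (2.3). For (2.4), replace $m$ by $N$. ∎

The next lemma is Stein's conditioning argument [13]. On $\{Y>0\}$ put
$$V=Y/S,\qquad\omega=\delta_0/\delta_1,\qquad\rho=\delta_1/\Theta .$$
Then $\omega$ is a function of $V$. When $\xi=0$, the variable $S=\sigma G_N$ is independent of $V$, and therefore
$$E_{0,\sigma}\,\omega^2=\gamma_0/\gamma_1. \tag{2.5}$$

**Lemma 2.2.** *Let $\delta$ have finite risk and equal $\delta_0$ outside $\{Y>0\}$. On $\{Y>0\}$, let $D_\sigma(S,V)$ be the loss of $\delta_0$ minus the loss of $\delta$. If $E_{0,\sigma}[D_\sigma(S,v);S>s]\ge0$ for all $\sigma,s,v$, then $\delta\in\mathcal D$.*

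*Proof.* On $\{Y>0\}$, the likelihood ratio of $(\xi,\sigma)$ to $(0,\sigma)$ is $e^{\sum\xi_i/\sigma}\,\mathbf 1\{S>\max_i\xi_i/V_i\}$. Now condition on $V$. ∎

**Note 1.** The Stein-type estimate $\delta_{ST}$ of [9] equals $\delta_0$ outside $\{Y>0\}$. On that event it is $\min(\delta_0,\delta_1)$ if $q<1$ and $\max(\delta_0,\delta_1)$ if $q>1$. Where it differs from $\delta_0$, the number $\omega-1$ has the sign of $a$, and
$$D_\sigma=(\omega-1)^2\rho^2+2(\omega-1)\rho(\rho-1).$$
For fixed $V$, the last term has mean zero and changes sign once in $S$, from negative to positive. So Lemma 2.2 recovers the result $\delta_{ST}\in\mathcal D$ of [9].

## 3. A Lower Bound for the Risk when $q<1$

In Sections 3 and 4 we assume $0<q<1$ and put
$$A=n-q,\qquad r=\frac{n+1-2q}{n-q}>1 .$$
Thus $m+a=kA$ and $m+2a=kAr$. If $B\sim\mathrm{Beta}(m+a,a)$, then $G_{m+a}\overset d=BG_{m+2a}$, and $B\to1/r$ in probability.

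We also use the self-decomposability of the exponential law. For $\sigma\le\tau$, let $\zeta_1,\dots,\zeta_k$ be independent, each equal to $0$ with probability $\sigma/\tau$ and otherwise exponential with mean $\tau$. Comparing Laplace transforms gives
$$\zeta_i+\sigma\mathcal E_i\overset d=\tau\mathcal E_i. \tag{3.1}$$
The following proof is a discrete counterpart of the differential inequality method of Hodges and Lehmann [6].

**Theorem 3.1.** *Let $0<q<1$, $n\ge2$ and $k\ge1$. Every $\delta\in\mathcal D$ satisfies, at every parameter point,*
$$E\delta\le E\delta_0\qquad\text{and}\qquad R(\xi,\sigma;\delta)\ge R_0^2 .$$
*In particular its PRI never exceeds $100\gamma_0$.*

*Proof.* Write $\delta=u(T,Y)\delta_0$. Fix a point $(\xi,\tau)$, and let $Y$ have its distribution at that point throughout the proof. For $0<\sigma\le\tau$ define
$$\bar u(\sigma)=Eu(\sigma G_{m+2a},Y).$$
By (3.1), the law of $(\sigma G_m,Y)$ is the mixture over $\zeta$ of the laws of the data at $(\xi+\zeta,\sigma)$. Since $R\le1$, we have $E(\delta/\Theta)^2\le4$ everywhere. Hence $|\bar u|\le2/\sqrt{\gamma_0}$ on $(0,\tau]$.

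Averaging (2.3) over $\zeta$ and using Jensen's inequality gives
$$2E\bar u(\sigma B)\ge1+E\Delta(\xi+\zeta,\sigma;\delta)/\gamma_0+\bar u(\sigma)^2 .$$
Let $\sigma_0=\tau$ and $\sigma_i=\tau B_1\cdots B_i$, with independent copies of $B$. Let $\zeta^{(i)}$ be drawn as in (3.1) with $\sigma=\sigma_i$. Put
$$x_i=E\bar u(\sigma_i),\qquad d_i=E\Delta(\xi+\zeta^{(i)},\sigma_i;\delta)/\gamma_0\ge0 .$$
A second use of Jensen's inequality yields
$$x_{i+1}\ge\tfrac12(1+d_i+x_i^2),\qquad i\ge0. \tag{3.2}$$
Thus $x_{i+1}-x_i\ge(1-x_i)^2/2$. The sequence is nondecreasing and bounded, and its limit must be $1$. Consequently
$$x_i\le1\quad\text{for all }i. \tag{3.3}$$
At $(\xi,\tau)$ we obtain $E(\delta/\Theta)=\gamma_0x_1\le\gamma_0=E(\delta_0/\Theta)$. The risk is at least $\{1-E(\delta/\Theta)\}^2\ge(1-\gamma_0)^2$. ∎

The bound allows an improvement of $R_0\gamma_0\sim\gamma_0$. This much is attained.

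**Theorem 3.2.** *For fixed $n\ge2$ and $0<q<1$, we have $\Delta_k^*\sim\Delta(0,\sigma;\delta_{ST})\sim\gamma_0$ as $k\to\infty$.*

*Proof.* Take $\xi=0$ and $\sigma=1$. For $\delta_{ST}$,
$$u=\min\Big\{1,\ \frac{c_1}{c_0}\Big(1+\frac{\sum_iY_i}{T}\Big)^a\Big\}.$$
By (2.2), $k^{-1}\log(c_0/c_1)\to\int_A^{Ar}\log(1+1/x)\,dx$. Since $Ar-A=b$, this limit lies strictly between $b\log(1+1/(Ar))$ and $b\log(1+1/A)$. By the law of large numbers, $u(G_{m+a},Y)\to1$ and $u(G_{m+2a},Y)\to0$ in probability. As $0\le u\le1$, formula (2.3) gives $\Delta/\gamma_0\to1$. Note 1 and Theorem 3.1 complete the proof. ∎

**Remark 1.** The smooth estimate in Theorem 4.2 of [9] is stated there to belong to $\mathcal D$. For fixed $n$ and $q<1$ this fails when $k$ is large, so we leave it out of our comparisons. On $\{Y>0\}$ it equals $u\delta_0$, where
$$u=\frac{\int\Pi f_{m+a}}{\int\Pi f_{m+2a}}=E\Big[\frac{\Pi(BG^*)}{\Pi(G^*)}\,\Big|\,T,Y\Big],\qquad\Pi(t)=\prod_i(1-e^{-tY_i/T}),$$
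and $G^*$ has conditional density proportional to $\Pi f_{m+2a}$. Since $\Pi(t)/t^k$ decreases, $G^*$ is stochastically smaller than $G_{N+2a}$.

Take $\xi=0$, $\sigma=1$ and $T=G_{m+a}$. With probability tending to one, $G^*/T$ is below a fixed constant, $B$ is below a fixed constant less than $1$, and at least half of the $Y_i$ are below $1$. Then all factors of $\Pi(BG^*)/\Pi(G^*)$ are at most $1$, and half of them are bounded away from $1$. Hence $Eu(G_{m+a},Y)\to0$, and (2.3) gives $\Delta<0$ for large $k$.

## 4. An Optimal Improved Estimate for Dispersed Locations

We now ask for an improvement that holds uniformly over a set of locations. For $\ell>1$ and $\bar\xi=k^{-1}\sum_i\xi_i$, define
$$\Omega_k'=\{(\xi,\sigma):\bar\xi-\min_i\xi_i\le(\ell-1)\sigma\},\qquad\Omega_k''=\{(\xi,\sigma):\max_i\xi_i-\min_i\xi_i\le\ell\sigma\log k\}.$$

Let $k\ge3$, and order the $Y_i$ as $Y_{[1]}\ge\dots\ge Y_{[k]}$. Let $M_i$ be the mean of the $i$ largest, and put
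$$Z_i=M_i-Y_{[i+1]},\qquad Z=\min_{h\le i\le k-1}Z_i,\qquad h=\lceil\log k\rceil .$$
The $Z_i$ are mean excesses, as in Hill's estimator [5]. The first part of the next lemma bounds a ratio of probabilities, which is what exact domination requires.

**Lemma 4.1.** *(i) For $0<\theta<1$ there are numbers $\varepsilon_k\to0$ such that, for all $(\xi,\sigma)$,*
$$P(Z<\theta\sigma)\le\varepsilon_kP(Z<\sigma).$$
*(ii) For $\ell'>\ell$, we have $P(Z>\ell'\sigma)\to0$ uniformly on $\Omega_k'\cup\Omega_k''$.*

*Proof.* We may take $\sigma=1$ and $\min_i\xi_i=0$. Condition on the set of indices of the $i$ largest values and on $Y_{[i+1]}=y$. By lack of memory, these $i$ values are independent and distributed as
$$\max(\xi_l,y)+\mathcal E_l. \tag{4.1}$$

(i) Conditionally, $iZ_i$ is distributed as $c+G_i$ for some $c\ge0$. The distribution function of $G_i$ is log-concave, so
$$P(c+G_i<\theta i)\le\frac{P(G_i<\theta i)}{P(G_i<i)}\,P(c+G_i<i).$$
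By Chernoff's bound and $P(G_i<i)\ge1/2$, the fraction is at most $2(\theta e^{1-\theta})^i$. Removing the conditioning gives
$$P(Z_i<\theta)\le2(\theta e^{1-\theta})^iP(Z_i<1)\le2(\theta e^{1-\theta})^iP(Z<1).$$
Now sum over $i\ge h$.

(ii) On $\Omega_k'$ we have $Z\le M_{k-1}\le\frac k{k-1}(\ell-1+k^{-1}\sum_i\mathcal E_i)$, which suffices. On $\Omega_k''$, use the identity $M_i-M_{i+1}=Z_i/(i+1)$. If $Z>\ell'$ and $k$ is large, then
$$M_h\ge\ell'\log\frac{k+1}{h+1}>\max_i\xi_i+\ell'.$$
Also $M_h-Y_{[h+1]}=Z_h>\ell'$. But by (4.1), the variable $M_h-\max(Y_{[h+1]},\max_i\xi_i)$ is stochastically at most $G_h/h$. Hence $P(Z>\ell')\le P(G_h>\ell'h)\to0$. ∎

Let $F_g(x)=(1+g+x^2)/2$, and let $F_g^j$ be its $j$-th iterate. The number $F_g^j(0)$ is continuous and strictly increasing in $g\ge0$. It is below $1$ at $g=0$ and at least $1$ at $g=1$. Define $g_j\in(0,1]$ by
$$F_{g_j}^j(0)=1 .$$
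For example, $g_1=1$ and $g_2=2\sqrt3-3$.

**Theorem 4.1.** *Fix $n\ge2$, $0<q<1$, an integer $j\ge1$, and $\ell$ with $r^{j-1}<\ell<r^j$. Let $\Omega_k'\cap\Omega_k''\subset\Omega_k\subset\Omega_k'\cup\Omega_k''$. Then, as $k\to\infty$,*
$$\sup_{\delta\in\mathcal D}\ \inf_{(\xi,\sigma)\in\Omega_k}\Delta(\xi,\sigma;\delta)\sim g_j\gamma_0 .$$
*The estimate (4.2) below belongs to $\mathcal D$ for all large $k$ and attains this value asymptotically.*

*Proof.* **The bound.** Let $\delta\in\mathcal D$ and $g=\inf_{\Omega_k}\Delta/\gamma_0$. Use the proof of Theorem 3.1 with $\xi=0$ and $\tau=1$. For $0\le i\le j-1$, in probability, $\sigma_i\to r^{-i}$ and the mean of the coordinates of $\zeta^{(i)}$ tends to $1-r^{-i}$. These coordinates are nonnegative, and their maximum is at most $(1+o_P(1))\log k$.

Since $\ell r^{-i}>1$, the point $(\zeta^{(i)},\sigma_i)$ lies in $\Omega_k'\cap\Omega_k''$ with probability tending to one. Thus $d_i\ge g':=(1-o(1))g$ for $i\le j-1$, where the $o(1)$ does not depend on $\delta$. Now (3.2) and (3.3) give $F_{g'}^j(0)\le x_j\le1$. Hence $g'\le g_j$.

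**The estimate.** Choose $\theta_0<\theta<1$ with $\theta_0$ so close to $1$ that
$$\theta_0r>1,\qquad\theta_0r^j>\ell,\qquad c_0(kAr\theta_0)^a\to\infty .$$
The last requirement can be met by (2.2). Write $F=F_{g_j}$. Let $U$ vanish on $(0,\theta_0]$ and rise linearly to $F(0)$ on $[\theta_0,\theta]$. For $z>\theta$, define recursively $U(z)=\min\{1,F(U(z/r))\}$. Put
$$\delta=U(kAZ/T)\,\delta_0. \tag{4.2}$$

The function $U$ is continuous and nondecreasing, and $U(\theta r^{i-1})=U(\theta_0r^i)=F^i(0)$ for $1\le i\le j$. Therefore $U=1$ on $[\theta r^{j-1},\infty)$, and
$$2U(z)-U(z/r)^2-1=g_j\qquad\text{for }\theta\le z\le\theta_0r^j. \tag{4.3}$$
By (2.3), $\Delta/\gamma_0=EK_k(Z/\sigma)$, where
$$K_k(z)=2EU(kAz/G_{m+a})-EU^2(kAz/G_{m+2a})-1\in[-2,1].$$
By (4.3) and the law of large numbers, $K_k\to g_j$ uniformly on $[\theta,\theta_0r^j]$. Lemma 4.1 then shows that $\Delta/\gamma_0\to g_j$ uniformly on $\Omega_k'\cup\Omega_k''$.

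**Domination.** Let $z>\theta_0r^j$ and $\psi(t)=1-U(kAz/t)$. If $\psi(t)\ne0$, then $t>kAr\theta_0$. For large $k$, all such $t$ satisfy $f_{m+2a}(t)/f_{m+a}(t)=c_0t^a\ge2$. Since $1-U^2\ge1-U$,
$$K_k(z)\ge\int\psi\,(f_{m+2a}-2f_{m+a})\ge0 .$$
So for large $k$ we have $K_k\ge0$ on $[\theta,\infty)$ and $K_k\ge g_j/2$ on $[\theta,1]$. By Lemma 4.1(i), at every parameter point,
$$\Delta/\gamma_0\ge\{\tfrac12g_j(1-\varepsilon_k)-2\varepsilon_k\}\,P(Z<\sigma).$$
The factor in braces does not depend on the parameters and is positive for large $k$. ∎

**Note 2.** For $1<\ell<r$, the estimate (4.2) asymptotically attains the improvement allowed by Theorem 3.1 at all points of $\Omega_k'\cup\Omega_k''$ at once. It is scale equivariant and, unlike $\delta_{ST}$, is unchanged by a common shift of the populations.

## 5. The Largest Improvement when $q>1$

In this section $1<q<(n+1)/2$. Put
$$p=q-1,\qquad\alpha=\frac1{n-p},\qquad\beta=\frac1{n-2p},\qquad\kappa=\beta-\alpha,\qquad r_1=\frac\beta\alpha .$$
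Thus $N+a=k/\alpha$ and $N+2a=k/\beta$. Also, $\kappa\le\alpha$ exactly when $p\le n/3$. Our first bound uses a two-point Cauchy–Schwarz argument, as in Brown and Low [4].

**Theorem 5.1.** *Let $1<q<(n+1)/2$ and $k\ge1$. Fix $\xi$, and suppose that $R(\xi,\sigma;\delta)\le1$ for all $\sigma$. Then, for all $\sigma$,*
$$E(\delta/\Theta)^2\le4\lambda(n)^k\qquad\text{and}\qquad R(\xi,\sigma;\delta)\ge1-4\lambda(n)^k .$$

*Proof.* The hypothesis says that $E(\delta/\Theta)^2\le2E(\delta/\Theta)$. Hence $M=\sup_\sigma E(\delta/\Theta)$ lies in $[0,2]$. Under the scale $r_1\sigma$, the likelihood ratio of $\sigma$ to $r_1\sigma$ has second moment $\{r_1^2/(2r_1-1)\}^N$. By the Cauchy–Schwarz inequality,
$$(\sigma^{-a}E_{\xi,\sigma}\delta)^2\le2M\,r_1^{2a}\Big(\frac{r_1^2}{2r_1-1}\Big)^N=2M\lambda(n)^k .$$
So $M\le2\lambda(n)^k$. Both claims follow, since $E(\delta/\Theta)^2\le2M$ and $1-R\le2M$. ∎

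We shall see that this bound is asymptotically sharp exactly when $p\le n/3$. In that case define
$$L=\frac{n-p}{\sqrt{n(n-2p)}}. \tag{5.1}$$
For $p>n/3$ define
$$L=\sqrt{\frac2{\alpha+w}}\ \prod_{j\ge0}w_j^{\,2^{-j-2}},\qquad w_j=2\kappa+2^{-j}(w-2\kappa), \tag{5.2}$$
where $w$ is the unique root in $(0,2\kappa)$ of $\sum_{j\ge0}4^{-j}/w_j=2/(\alpha+w)$. Existence and uniqueness are shown in the next proof.

Let $\phi_s$ be the centred normal density with variance $s$. Call a sequence $(u_j)_{j\ge0}$ of real functions *feasible* if $\sup_{j,x}\int_x^{x+1}u_j^2<\infty$ and
$$\phi_\beta*u_j^2\le2\,\phi_\alpha*u_{j+1}\quad\text{on }\mathbb R,\qquad j\ge0. \tag{5.3}$$

**Lemma 5.1.** *The maximum of $\int u_0\phi_\alpha$ over feasible sequences is $2L$. It is attained by a uniformly bounded sequence of positive multiples of centred normal densities. Moreover $L>1$, and for $p>n/3$ the value (5.2) is strictly smaller than the expression in (5.1).*

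*Proof.* **Step 1.** We construct sequences $w_j$ and $s_j$, lying in a compact subset of $(0,\infty)$, such that with $t_j=s_{j+1}+\kappa$:

- (a) $s_0=\alpha$, and $s_j\ge\alpha$ for all $j$;
- (b) $1/s_j=1/w_j+1/t_j$;
- (c) $w_{j+1}\ge w_j/2+\kappa$, with equality whenever $s_{j+1}>\alpha$.

If $\kappa\le\alpha$, take $s_j=\alpha$ and $w_j=\alpha\beta/\kappa$. Then (a) and (b) are clear, and (c) follows from $\alpha\beta\ge2\kappa^2$.

Let $\kappa>\alpha$. For $0<w\le2\kappa$, take $w_j$ as in (5.2) and put $v(w)=2\big/\sum_j4^{-j}w_j^{-1}$. The Cauchy–Schwarz inequality gives $(\sum_j4^{-j}w_j^{-1})^2<2\sum_j8^{-j}w_j^{-2}$, and so
$$v'(w)=\tfrac12v(w)^2\sum_j8^{-j}w_j^{-2}>1 .$$
Thus $v(w)-w$ increases strictly, from $0$ at $w=0+$ to $\kappa$ at $w=2\kappa$. It equals $\alpha$ at exactly one point, which is the root in (5.2).

For this root put $v_j=v(w_j)$ and $s_j=v_j-w_j$. The $w_j$ increase, so (a) holds, and (c) holds with equality. The definitions give
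$$\frac1{v_j}=\frac1{2w_j}+\frac1{4v_{j+1}},\qquad2v_{j+1}=w_j+2t_j .$$
Hence $s_j=w_jt_j/(w_j+t_j)$, which is (b).

**Step 2.** Define
$$C_j=\int\frac{\phi_{s_j}^2}{\phi_{t_j}}=\frac{t_j}{\sqrt{s_j(2t_j-s_j)}}>1,\qquad L_j=\prod_{i\ge0}C_{j+i}^{\,2^{-i-1}} .$$
These numbers are bounded, and $L_j^2=C_jL_{j+1}$. If $\kappa\le\alpha$, every $C_j$ equals (5.1). If $\kappa>\alpha$, then $C_j=\sqrt{2w_jv_{j+1}}/v_j$, and the product for $L_0$ telescopes to (5.2). In both cases $L=L_0>1$.

Let $(u_j)$ be feasible, and put $y_j=\frac12\int u_j\phi_{s_j}$. This sequence is bounded. By (a), we may integrate (5.3) against the centred normal law of variance $s_{j+1}-\alpha$, which may be a point mass. This gives $\int u_j^2\phi_{t_j}\le4y_{j+1}$. By the Cauchy–Schwarz inequality,
$$y_j^2\le\tfrac14C_j\int u_j^2\phi_{t_j}\le C_jy_{j+1}. \tag{5.4}$$
Hence $(y_0/L_0)^{2^j}\le y_j/L_j$ for all $j$, which forces $y_0\le L_0$.

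**Step 3.** Let $u_j$ be the multiple of $e^{-x^2/(2w_j)}$ for which $y_j=L_j$. These functions are uniformly bounded. By (b), $u_j$ is proportional to $\phi_{s_j}/\phi_{t_j}$, so
$$\int u_j^2\phi_{t_j}=4L_j^2/C_j=4L_{j+1}.$$
The two sides of (5.3) therefore have the same integral against the normal law of variance $s_{j+1}-\alpha$. They are multiples of centred normal densities with variances $\beta+w_j/2\le\alpha+w_{j+1}$. If $s_{j+1}=\alpha$, they agree at $0$, and (5.3) follows. Otherwise the variances are equal by (c), and the two sides coincide. So the sequence is feasible and attains $2L$.

Finally, let $p>n/3$, and let $C$ be the expression in (5.1). The argument for (5.4) also applies with all $s_j$ replaced by $\alpha$, and it gives $\frac12\int u_j\phi_\alpha\le C$ for every $j$. Equality at $j=0$ would force equality at every step, so that every $u_j$ would be proportional to $\phi_\alpha/\phi_\beta$. The maximizing sequence has distinct $w_j$, so $L<C$. ∎

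**Theorem 5.2.** *For fixed $n\ge2$ and $1<q<(n+1)/2$, as $k\to\infty$,*
$$\Delta_k^*\sim4L\gamma_1 .$$
*In particular, $\Delta_k^*/\lambda(n)^k$ tends to $4$ if $q\le1+n/3$, and to a smaller positive limit otherwise.*

*Proof.* The last sentence follows from the first, by (2.1) and Lemma 5.1.

For $s\in\{\alpha,\beta\}$, let $X_s=\sqrt k\log(sG_{k/s}/k)$. Its density is
$$\frac{1+o(1)}{\sqrt{2\pi s}}\exp\Big\{-\frac ks\Big(e^{x/\sqrt k}-1-\frac x{\sqrt k}\Big)\Big\},$$
where the $o(1)$ does not depend on $x$. This density converges to $\phi_s$ locally uniformly and in $L^1$. It is bounded by $Ce^{-|x|/C}$ for a constant $C$ independent of $k$.

**The bound.** The class $\mathcal D$ is invariant under the affine group, which acts transitively on the parameters. It therefore suffices to bound $\Delta(0,1;\delta^{(k)})$ for an arbitrary sequence $\delta^{(k)}\in\mathcal D$. In the submodel $\xi=0$ the statistic $S$ is sufficient. There we may replace $\delta^{(k)}$ by an estimate $u^{(k)}(S)\delta_1$ with no larger risk. Put
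$$u_j^{(k)}(x)=u^{(k)}\big(k\alpha^{-1}r_1^je^{x/\sqrt k}\big).$$
Apply (2.4) at $\sigma=r_1^{j+1}e^{x/\sqrt k}$. Since the risk is at most $1$,
$$E\,u_j^{(k)}(x+X_\beta)^2\le2E\,u_{j+1}^{(k)}(x+X_\alpha). \tag{5.5}$$

By Theorem 5.1 and (2.1), the left side is bounded uniformly in $j$, $x$ and $k$. Hence so is $\int_x^{x+1}(u_j^{(k)})^2$. Every subsequence thus has a further subsequence along which each $u_j^{(k)}$ converges to some $u_j$, weakly in $L^2$ on bounded intervals.

By the bounds on the densities, the right side of (5.5) converges to $2\phi_\alpha*u_{j+1}(x)$. By weak lower semicontinuity, the lower limit of the left side is at least $\phi_\beta*u_j^2(x)$. So $(u_j)$ is feasible, and along the subsequence
$$\Delta(0,1;\delta^{(k)})/\gamma_1\le2Eu_0^{(k)}(X_\alpha)\to2\int u_0\phi_\alpha\le4L .$$

**The estimate.** Fix $0<\varepsilon<1$, and let $(u_j)$ be the maximizing sequence of Lemma 5.1. The sequence $\tilde u_j=(1-\varepsilon)^{2^j}u_j$ is also feasible. Choose $j_0$ with $\sup\tilde u_{j_0}^2\le\varepsilon/4$, and put
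$$\tilde u(s)=\sum_{j=0}^{j_0}\tilde u_j\Big(\sqrt k\log\frac{\alpha s}{kr_1^j}\Big),\qquad u=\varepsilon+(1-\varepsilon)\tilde u .$$
The function $u$ is positive and bounded uniformly in $k$. Products of distinct summands of $\tilde u$ tend to zero uniformly, because their arguments differ by at least $\sqrt k\log r_1$.

Let $z_j=\sqrt k\log(\sigma/r_1^j)$. The $L^1$ convergence of the densities and (5.3) give, uniformly in $\sigma$,
$$\begin{aligned}J_\sigma(\tilde u)&=\sum_{j=0}^{j_0}\big\{2\phi_\alpha*\tilde u_j(z_j)-\phi_\beta*\tilde u_j^2(z_{j+1})\big\}+o(1)\\&\ge2\phi_\alpha*\tilde u_0(z_0)-\varepsilon/4+o(1).\end{aligned}$$
The functional $J_\sigma$ is concave and $J_\sigma(1)=1$. Hence, for large $k$,
$$\inf_\sigma J_\sigma(u)\ge\varepsilon/2,\qquad J_1(u)\ge4(1-\varepsilon)^2L. \tag{5.6}$$
Let $\eta=(\gamma_0/\gamma_1)^{1/4}$, which tends to zero, and let $H=\{Y>0,\ \omega\le\eta\}$. Define
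$$\delta=\delta_0+u(S)\,\delta_1\mathbf 1_H. \tag{5.7}$$

**Domination.** The risk of (5.7) is finite, since $\delta_1\le(c_1/c_0)\delta_0$ on $H$. The loss difference vanishes outside $H$, and on $H$ it is
$$2u\rho-(u^2+2\omega u)\rho^2\ge Q_\sigma(S):=2u\rho-(u^2+2\eta u)\rho^2 .$$
By (2.2), we can fix $t<n-p$ with $c_1(kt)^a\to0$. For $S>kt\sigma$ we have $\rho\le c_1(kt)^a$, so $Q_\sigma(S)\ge0$ there when $k$ is large. For $s\le kt\sigma$, the density identities in the proof of Lemma 2.1 give
$$\frac{E_{0,\sigma}[Q_\sigma(S);S>s]}{\gamma_1}\ge J_\sigma(u)-2\|u\|_\infty\{P(G_{N+a}\le kt)+\eta\}=J_\sigma(u)-o(1), \tag{5.8}$$
uniformly in $s$ and $\sigma$. By (5.6) this is positive for large $k$. On $\{Y>0\}$ the event $H$ is determined by $V$, so Lemma 2.2 gives $\delta\in\mathcal D$.

At $(\xi,\sigma)=(0,1)$, the event $H$ is independent of $S$, and $P(H)\ge1-\eta^2$ by (2.5). By (5.6) and (5.8) with $s=0$,
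$$\liminf_k\Delta(0,1;\delta)/\gamma_1\ge4(1-\varepsilon)^2L .$$
Letting $\varepsilon\to0$ completes the proof. ∎

**Corollary 1.** *For fixed $n\ge2$ and $1<q<(n+1)/2$, as $k\to\infty$,*
$$\frac{\Delta(0,\sigma;\delta_{ST})}{\Delta_k^*}\to\frac1{4L}<\frac14,\qquad\limsup_k\ \sup_{\xi,\sigma}\frac{\Delta(\xi,\sigma;\delta_{ST})}{\Delta_k^*}\le\frac1{2L}<\frac12 .$$

*Proof.* At $\xi=0$ we have $\delta_{ST}=\max(1,\omega)\delta_1$, so $1-R=\gamma_1\{1-E(\omega-1)_+^2\}$. By (2.5), $\Delta\sim\gamma_1$. For general $\xi$, the conditional law of $S$ given $Y>0$ is that of $\sum_i\max(\xi_i,0)+\sigma G_N$. Since $a<0$, this gives $E(\delta_{ST}/\Theta)\le\gamma_0+\gamma_1$, and so $\Delta\le2\gamma_1+\gamma_0$. Now apply Theorem 5.2. ∎

## 6. Numerical Comparisons

The values below are rounded evaluations of the formulas, and no simulation is involved. By Theorems 3.2 and 5.2, the largest PRI in $\mathcal D$ is asymptotic to $C\Lambda^k$. The last column is the limiting share of it that $\delta_{ST}$ obtains at the origin.

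| $n$ | $q$ | $C$ | $\Lambda$ | share of $\delta_{ST}$ |
|---|---|---|---|---|
| 2 | 0.5 | 94.3 | $27/32$ | 1 |
| 4 | 0.5 | 99.0 | 0.9308 | 1 |
| 4 | 2 | 400 | $729/1024$ | 0.236 |
| 8 | 4 | 398 | 0.1455 | 0.201 |

The last row has $q>1+n/3$, with $w\approx0.313$ and $L\approx1.243$.

Theorem 3.1 also applies to each finite $k$. For $n=2$ and $q=1/2$, no estimate in $\mathcal D$ has a PRI above $17.3$ when $k=10$, or above $0.58$ when $k=30$. For the same $n$ and $q$ we have $r=4/3$, and Theorem 4.1 gives the following limits.

| $\ell$ | $(1,\frac43)$ | $(\frac43,\frac{16}9)$ | $(\frac{16}9,\frac{64}{27})$ | $(\frac{64}{27},\frac{256}{81})$ |
|---|---|---|---|---|
| best uniform $\Delta/\gamma_0$ | 1 | 0.464 | 0.283 | 0.194 |

## 7. Concluding Remarks

For fixed $n$ and every index $q$ treated in [9], we have found the largest possible improvement on the BAEE, up to a factor $1+o(1)$ as $k\to\infty$. It is exponentially small in all cases, but the two sides of $q=1$ behave differently. For $q<1$, mixtures of locations can imitate a larger scale, and this forces the bound $R\ge R_0^2$. For $q>1$, the upper bound uses only the submodel with known locations, so not knowing the locations costs nothing to first order at a chosen point.

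The estimate (5.7) is tuned to one parameter point, and its purpose is to show that the bound cannot be lowered. We have not determined the best uniform improvement for $q>1$, the limit in Theorem 4.1 at the jump points $\ell=r^j$, or the exact value of $\Delta_k^*$ for finite $k$.
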